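# Deterministic Online Aggregation of Weighted Ensemble Forecasts: How Many Members Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice under the Continuous Ranked Probability Score (CRPS) on a bounded interval. Each of $N$ experts presents an ensemble of at most $m$ members with arbitrary weights. The learner is deterministic and must answer with an ensemble of at most $M$ members. The aggregating algorithm has time-independent regret, but it uses up to $Nm$ members. We prove that sublinear worst-case regret is possible if and only if $M\ge N(m-1)+1$. The lower bound holds even if the learner may use $M$ arbitrary log-concave components, for example Gaussian ones.

On a finite horizon $T$ far fewer members suffice. For fixed $m\ge2$ and $\ln T\le N\le T$, the least ensemble size that retains the regret bound of the aggregating algorithm, up to any fixed factor greater than one, is $(m-1+o(1))\ln T/\ln\ln T$. With a fixed fraction $\kappa\in(0,1)$ of this size, the minimax regret is $T^{1-\kappa+o(1)}$.

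## 1 Introduction

A probability forecast is usually issued as a finite list of weighted scenarios (an ensemble) or as a mixture of a few standard laws. A common measure of the loss of a distribution function $F$ on an outcome $y\in[a,b]$ is
$$
\mathrm{CRPS}(F,y)=\int_a^b (F(u)-H(u-y))^2\,du,
$$
where $H$ is the indicator function of $[0,\infty)$.

V'yugin and Trunov (2021) proved that this loss is mixable. Hence the aggregating algorithm (AA) of Vovk (1998) has regret at most $\frac{b-a}{2}\ln N$ against $N$ experts, and the weighted average of their forecasts (WA) has regret at most $2(b-a)\ln N$. The experts in their application are mixtures of at most three Gaussians, and they propose to use the same rules for ensembles. The aggregated forecast is then much larger than its inputs: if each expert has $m$ members, both rules produce up to $Nm$ members. We determine how far this number can be reduced.

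Online learning with CRPS has been developed in several directions. Thorey et al. (2017) learn the weights of given ensemble members, and Berrisch and Ziel (2023) combine forecasts quantile by quantile. Korotin et al. (2021) extend mixability to other integral losses, and Dhanuka et al. (2026) compete with all mixtures of the experts. Reduction of a single given distribution has been studied for other criteria, see Runnalls (2007) and Xu and Berger (2019).

The closest known fact concerns averaging of quantile functions. CRPS is convex under this operation (see Bröcker (2012) and Lichtendahl et al. (2013)), and the quantile average has at most $N(m-1)+1$ members. So this many members suffice for sublinear regret. We know of no published lower bound on the size of the aggregated forecast.

Throughout, the learner is deterministic, the outcome may depend on its forecast, and the weights within an ensemble are arbitrary.

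In Section 3 we compute exactly the worst-case cost of compressing a forecast to $M$ members. This gives a formula for the growth rate of the minimax regret.

In Section 4 we construct $N$ constant experts against which $N(m-1)$ members give linear regret. So not a single member can be saved over the quantile average. The example also defeats mixtures of $N(m-1)$ log-concave laws. For pools of 21 mixtures of three Gaussians, as in the application above, WA uses 63 components, and no strategy with 42 components has sublinear worst-case regret.

The linear term in this example has a very small slope, and Section 5 shows that this is unavoidable. For ensembles with fixed $m\ge2$, large $M$ and $N\ge2M$, the optimal slope is $M^{-(1+o(1))M/(m-1)}$. This yields the finite-horizon result stated in the abstract.

## 2 Preliminaries

### 2.1 Online learning with ensembles

We take $[a,b]=[0,1]$. For a general interval, all losses and regrets are multiplied by $b-a$. The norm of $L^2[0,1]$ is denoted by $\|\cdot\|$. A distribution function is a non-decreasing right-continuous function $F:[0,1]\to[0,1]$ with $F(1)=1$. Let $\mathcal E_m$ be the set of ensembles with at most $m$ members:
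$$
F(u)=\sum_{j=1}^m v_jH(u-x_j),\qquad x_j\in[0,1],\quad v_j\ge0,\quad \sum_j v_j=1 .
$$

**Protocol 1**

---

**FOR** $t=1,\dots,T$

1. The experts announce $F_{1,t},\dots,F_{N,t}\in\mathcal E_m$.
2. The learner announces $F_t\in\mathcal E_M$.
3. Nature announces $y_t\in[0,1]$. The losses are $l_{i,t}=\mathrm{CRPS}(F_{i,t},y_t)$ and $h_t=\mathrm{CRPS}(F_t,y_t)$.

**ENDFOR**

---

The regret is $\sum_t h_t-\min_i\sum_t l_{i,t}$. We write $R_T=R_T(N,m,M)$ for its minimax value when the experts and nature play against the learner. It is non-increasing in $M$.

### 2.2 Exponential weights

For $\eta>0$, let $w_{i,t}$ be proportional to $\exp(-\eta\sum_{s<t}l_{i,s})$ and normalized to sum to one. The superprediction is
$$
g_t(y)=-\frac1\eta\ln\sum_i w_{i,t}e^{-\eta\,\mathrm{CRPS}(F_{i,t},y)} .
$$
By telescoping,
$$
\sum_{t=1}^T g_t(y_t)\le\min_i\sum_{t=1}^T l_{i,t}+\frac{\ln N}{\eta}. \tag{1}
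$$
The losses lie in $[0,1]$. So for $\eta=\sqrt{8\ln N/T}$, Theorem 2.2 of Cesa-Bianchi and Lugosi (2006) gives
$$
\sum_{t=1}^T\sum_i w_{i,t}l_{i,t}\le\min_i\sum_{t=1}^T l_{i,t}+\sqrt{\tfrac T2\ln N}. \tag{2}
$$

Finally, let $w$ be a probability vector, and put
$$
G=\sum_i w_iF_i,\qquad V=\sum_i w_i\|F_i-G\|^2 . \tag{3}
$$
Expanding the square, we obtain for every $y$
$$
\sum_i w_i\,\mathrm{CRPS}(F_i,y)=\mathrm{CRPS}(G,y)+V. \tag{4}
$$

## 3 Compression of a probability forecast

A *grid* is a finite set $L=\{0=\tau_0<\tau_1<\dots<\tau_n=1\}$. It will be used for the values of a distribution function, not for its arguments. Define
$$
\varphi_L(x)=\sum_{j=1}^n (x-\tau_{j-1})_+(\tau_j-x)_+,\qquad J_L(G)=\int_0^1\varphi_L(G(u))\,du .
$$
Adding points to $L$ does not increase $\varphi_L$. Let $J^*_M(G)$ be the minimum of $J_L(G)$ over grids with at most $M+1$ points. It is attained, by continuity in the $\tau_j$.

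The number $\varphi_L(x)$ is the variance of unbiased random rounding of $x$ to the two adjacent grid points. Thus $J^*_M$ is a dual quantization error in the sense of Pagès and Wilbertz (2012). The next lemma shows that it is also the exact cost of *deterministic* compression under CRPS.

**Lemma 1.** *For every distribution function $G$,*
$$
\min_{F\in\mathcal E_M}\ \max_{y\in[0,1]}\ \big(\mathrm{CRPS}(F,y)-\mathrm{CRPS}(G,y)\big)=J^*_M(G).
$$

*Proof.* Given a grid $L$, put
$$
v_j=\tau_j-\tau_{j-1},\qquad G_j=\min\{1,(G-\tau_{j-1})_+/v_j\},\qquad x_j=\int_0^1(1-G_j(u))\,du .
$$
Then $G=\sum_j v_jG_j$ and $x_1\le\dots\le x_n$. Define
$$
F(u)=\sum_{j=1}^n v_jH(u-x_j). \tag{5}
$$
Write $H_y=H(\cdot-y)$ and $\psi(x)=x(1-x)$. For every distribution function $P$ we have $\mathrm{CRPS}(P,y)=\int|P-H_y|-\int\psi(P)$. We compare the two terms for $F$ and $G$.

At each point, the differences $G_j-H_y$ all have the same sign. Therefore
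$$
\int|G-H_y|=\sum_jv_j\int|G_j-H_y|\ \ge\ \sum_jv_j|x_j-y|=\int|F-H_y| .
$$
The function $\psi-\varphi_L$ is the piecewise linear interpolant of $\psi$ on $L$. With $c_j=\psi(\tau_j)-\psi(\tau_{j-1})$, this gives
$$
\psi(G)-\varphi_L(G)=\sum_jc_jG_j,\qquad \psi(F)=\sum_jc_jH_{x_j}.
$$
The right-hand sides have equal integrals. Hence $\mathrm{CRPS}(F,y)\le\mathrm{CRPS}(G,y)+J_L(G)$ for all $y$.

Conversely, any $F\in\mathcal E_M$ takes its values in some grid $L$ with at most $M+1$ points. Define a distribution function $P$ by $P(u)=(\tau_{j-1}+\tau_j)/2$ if $\tau_{j-1}\le G(u)<\tau_j$, and $P(u)=1$ if $G(u)=1$. In the first case $|F(u)-P(u)|\ge v_j/2$, so
$$
(F-P)^2-(G-P)^2\ge v_j^2/4-(G-P)^2=\varphi_L(G)
$$
at $u$. In the second case the left side is non-negative and $\varphi_L(G(u))=0$. If $y$ has distribution function $P$, then
$$
\mathbb E\big[\mathrm{CRPS}(F,y)-\mathrm{CRPS}(G,y)\big]=\|F-P\|^2-\|G-P\|^2\ge J_L(G).\qquad\Box
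$$

We call the forecast (5), built on an optimal grid, the *$M$-compression* of $G$. By (4), averaging gains $V$, while compression costs $J^*_M(G)$. Define
$$
\Delta(N,m,M)=\sup\,\big(J^*_M(G)-V\big),
$$
where the supremum is over $F_1,\dots,F_N\in\mathcal E_m$ and probability vectors $w$, and $G,V$ are given by (3). The following statement is in the spirit of approachability (Blackwell, 1956).

**Theorem 1.** *For all $N,m,M,T$,*
$$
T\Delta(N,m,M)\le R_T\le T\Delta(N,m,M)+\sqrt{\tfrac T2\ln N}.
$$

*Proof.* Let the learner present the $M$-compression of $\sum_iw_{i,t}F_{i,t}$. By Lemma 1 and (4), $h_t\le\sum_iw_{i,t}l_{i,t}+\Delta$. Now apply (2).

For the lower bound, fix $F_1,\dots,F_N$ and $w$, and let the experts repeat these forecasts. By Lemma 1 and (4), at every step nature can ensure $h_t\ge\sum_iw_il_{i,t}+J^*_M(G)-V$. Sum over $t$, and use that the best expert is at least as good as the $w$-average. $\Box$

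## 4 The number of members needed for sublinear regret

We prove the lower bound for a wider class of learners. Let $\mathcal C_M$ be the set of non-decreasing functions $F:[0,1]\to[0,1]$ that are sums of $M$ non-negative log-concave functions. This set contains $\mathcal E_M$. A law with a log-concave density has a log-concave distribution function (Prékopa, 1973). So $\mathcal C_M$ also contains the restrictions to $[0,1]$ of all mixtures of $M$ Gaussian, triangular, uniform or logistic laws.

**Theorem 2.** *Let $m\ge2$, $M\le N(m-1)$ and $\beta=\frac14(32m^2N^3)^{-4N(m-1)}$. There exist $F_1,\dots,F_N\in\mathcal E_m$ such that, for every $F\in\mathcal C_M$, some $y\in[0,1]$ satisfies*
$$
\mathrm{CRPS}(F,y)\ge\frac1N\sum_{i=1}^N\mathrm{CRPS}(F_i,y)+\beta. \tag{6}
$$
*Hence nature can force regret at least $\beta T$ on any learner with forecasts in $\mathcal C_M$. The same holds, with $\beta/2$ in place of $\beta$, for some experts that are mixtures of $m$ non-degenerate Gaussians.*

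*Proof.* The experts share one heavy member and put their other members at widely separated scales. The learner will need a separate component for each scale. Let
$$
K=N(m-1),\qquad \lambda=(32m^2N^3)^2,\qquad p_k=\lambda^{-k},\qquad d_k=\tfrac14\lambda^{2(k-K)} .
$$
Then $p_k^2d_k=\beta$ for all $k$. Split $\{1,\dots,K\}$ into $N$ blocks $I_i$ of size $m-1$. Expert $i$ puts mass $p_k$ at $\frac12-d_k$ for each $k\in I_i$, and the remaining mass at $\frac12$. Let $G=\frac1N\sum_iF_i$. We have
$$
\mathrm{CRPS}(F_i,\tfrac12)=\sum_{k,k'\in I_i}p_kp_{k'}\min(d_k,d_{k'})=\beta\sum_{k,k'\in I_i}\lambda^{-|k-k'|}\le2(m-1)\beta. \tag{7}
$$
Suppose that (6) fails for some $F\in\mathcal C_M$ and all $y$. Put $A=2m\beta$.

*The tails of $F$ are small.* Taking $y=\frac12$ and using (7), we get $\int_0^{1/2}F^2+\int_{1/2}^1(1-F)^2\le A$. By monotonicity, for $0<r\le\frac12$,
$$
F(\tfrac12-r)\le\sqrt{A/r},\qquad 1-F(\tfrac12+r)\le\sqrt{A/r}. \tag{8}
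$$

*$F$ has mass at every scale.* For $y\le\frac12$ and any forecast $P$,
$$
\mathrm{CRPS}(P,y)=\mathrm{CRPS}(P,\tfrac12)+\int_y^{1/2}(1-2P).
$$
Take $y=\frac12-d_k$, where $1\le k\le K$. The failure of (6), together with (7), gives $2\int_y^{1/2}(G-F)\le A$. On $[y,\frac12)$ we have $G\ge p_k/N$. Also $m\beta=mp_k^2d_k\le p_kd_k/(4N)$. Therefore
$$
\int_y^{1/2}F\ge\frac{3p_kd_k}{4N}.
$$
Let $r_k=d_k/(32mN^2)$ and $z_k=\frac12-r_k$. By the Cauchy–Schwarz inequality, $\int_{z_k}^{1/2}F\le\sqrt{r_kA}=p_kd_k/(4N)$. So $\int_y^{z_k}F\ge p_kd_k/(2N)$, and by monotonicity
$$
F(z_k)\ge\frac{p_k}{2N}. \tag{9}
$$
Put $z_0=\frac12+4A$. Since $r_1=\beta\lambda^2/(32mN^2)\ge8A$, we have $z_0\le\frac12+r_1/2<1$. By (8), $F(z_0)\ge\frac12$. So (9) also holds for $k=0$, where $p_0=1$.

*One component cannot serve two scales.* Write $F=f_1+\dots+f_M$ with non-negative log-concave $f_j$. By (9), for each $k=0,\dots,K$ some $f_j$ is at least $p_k/(2NM)$ at $z_k$. Since $K+1>M$, the same $f_j$ occurs for two indices $k<k'$.

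Let $z=(z_k+z_{k'})/2$. Since $z_k\le z_0\le\frac12+r_{k'}/2$, we have $z\le\frac12-r_{k'}/4$. Log-concavity and (8) give
$$
\frac{\sqrt\lambda\,p_{k'}}{2NM}\le\frac{\sqrt{p_kp_{k'}}}{2NM}\le f_j(z)\le F(z)\le\sqrt{4A/r_{k'}}=16mNp_{k'} .
$$
Thus $\sqrt\lambda\le32mN^2M<32m^2N^3$, a contradiction. This proves (6). If the experts repeat their forecasts, summing (6) over the steps gives regret at least $\beta T$.

For the last assertion, replace each point mass by a Gaussian with the same centre and standard deviation $\beta/4$. This moves each $F_i$ by at most $\beta/4$ in $L^1$, so it changes each score by at most $\beta/2$. $\Box$

For ensembles this lower bound is exact.

**Theorem 3.** *In Protocol 1:*

1. *If $M\le N(m-1)$, then $R_T\ge\beta T$, with $\beta$ as in Theorem 2.*
2. *If $M\ge N(m-1)+1$, then $R_T\le\sqrt{\frac T2\ln N}$.*
3. *If $M\ge N(m-1)+2$, then $R_T\le3Nm\ln N$ for all $T$.*

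*Proof.* The first assertion follows from Theorem 2.

For the second, let $G,V$ be as in (3). Let $L$ consist of $0$, $1$ and all values of $F_1,\dots,F_N$. Then $|L|\le N(m-1)+2$. Draw an index $I$ from $w$, fix $u$, and put $X=F_I(u)$. If $G(u)\in[\tau_{j-1},\tau_j]$, then $(X-\tau_{j-1})(X-\tau_j)\ge0$, because $X\in L$. Taking expectations gives
$$
\varphi_L(G(u))\le\operatorname{Var}F_I(u). \tag{10}
$$
Hence $J_L(G)\le V$, and Theorem 1 applies with $\Delta\le0$.

For the third, note that the right side of (10) vanishes outside fewer than $Nm$ intervals, on each of which all $F_i$ are constant. If $V>0$, one of these intervals contributes at least $V/(Nm)$ to $V$. Adding the value of $G$ on it to $L$ shows that $J^*_M(G)\le(1-\frac1{Nm})V$. If $V=0$, this holds already by (10).

Let $Z=\mathrm{CRPS}(F_I,y)$. Since $|Z-\mathrm{CRPS}(G,y)|\le2\|F_I-G\|$, we have $\operatorname{Var}Z\le4V$. The inequality $e^x\le1+x+\frac34x^2$ holds for $x\le1$. For $\eta=1/(3Nm)$ it yields, with (4),
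$$
-\frac1\eta\ln\mathbb Ee^{-\eta Z}\ge\mathbb EZ-3\eta V\ge\mathrm{CRPS}(G,y)+J^*_M(G).
$$
So the $M$-compression of $\sum_iw_{i,t}F_{i,t}$ satisfies $h_t\le g_t(y_t)$, and (1) completes the proof. $\Box$

Both standing assumptions matter. If nature could not see a random choice made by the learner, then copying an expert drawn from $w_{i,t}$ would give expected regret (2) with only $m$ members. If all weights in the experts' ensembles were multiples of $1/n$, then (10) would hold for the grid $\{j/n\}$, and $n$ members would give sublinear regret.

## 5 The number of members needed on a finite horizon

We now allow a small linear term in the regret. The learner runs AA with a slightly reduced learning rate and compresses its forecast. Fix $\gamma\in(0,1)$ and put $\eta=2(1-\gamma)$.

**Algorithm 1**

---

Start with $w_{i,1}=1/N$.

**FOR** $t=1,\dots,T$

1. Given $F_{1,t},\dots,F_{N,t}$, compute
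$$
G_t(u)=\frac12-\frac1{2\eta}\ln\frac{\sum_iw_{i,t}e^{-\eta F_{i,t}(u)^2}}{\sum_iw_{i,t}e^{-\eta(1-F_{i,t}(u))^2}}. \tag{11}
$$
2. Announce the $M$-compression $F_t$ of $G_t$.
3. After seeing $y_t$, multiply each weight by $e^{-\eta l_{i,t}}$ and normalize.

**ENDFOR**

---

For $\eta=2$, formula (11) is the rule of V'yugin and Trunov (2021). Algorithm 1 does not use $T$.

**Theorem 4.** *Fix $m\ge2$ and $\gamma\in(0,1)$. There is $M_0=M_0(m,\gamma)$ such that the following holds for all $M\ge M_0$ and all $T$.*

1. *If $N\ge2M$, then*
$$
R_T\ge T\,(M\ln^2M)^{-M/(m-1)} .
$$
2. *For every $N$, the regret of Algorithm 1 is at most*
$$
\frac{\ln N}{2(1-\gamma)}+T\varepsilon,\qquad\text{where }\ \varepsilon=(M/\ln^3M)^{-M/(m-1)} .
$$

*Proof of the lower bound.* We use $m-1$ heavy members and let the remaining member visit many scales on both sides of each of them. Put $n=m-1$ and
$$
K=\Big\lceil\frac{M+M/\ln M}{2n}\Big\rceil,\qquad N_0=2nK,\qquad\lambda=128M\ln M,
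$$
$$
p_k=\lambda^{-k},\qquad d_k=\frac{\lambda^{2(k-K)}}{4n},\qquad b=p_k^2d_k=\frac{\lambda^{-2K}}{4n}.
$$
For large $M$ we have $M+M/\ln M\le N_0\le2M\le N$ and $p_1\le1/n$.

Let $F^0$ put mass $1/n$ at each point $c_j=(2j-1)/(2n)$, $1\le j\le n$. For $1\le k\le K$, the forecast of expert $(j,\pm,k)$ is obtained from $F^0$ by moving mass $p_k$ from $c_j$ to $c_j\pm d_k$. It belongs to $\mathcal E_m$, and its squared distance from $F^0$ is $b$. Let $w$ be uniform on these $N_0$ experts. Then $V\le b$ in (3).

Put $s_k=(p_k+\dots+p_K)/N_0$. Then
$$
s_k\ge p_k/N_0,\qquad s_{k-1}\ge\lambda s_k,\qquad\lambda s_1\le2/N_0\le1/n .
$$
The average $G$ equals $\frac{j-1}n+s_k$ on $[c_j-d_k,c_j-d_k/2)$, and it equals $\frac jn-s_k$ on $[c_j+d_k/2,c_j+d_k)$. These $N_0$ intervals are disjoint. Associate with them the windows of values
$$
\frac{j-1}n+\Big(\frac{s_k}2,\frac{\lambda s_k}2\Big)\qquad\text{and}\qquad\frac jn-\Big(\frac{s_k}2,\frac{\lambda s_k}2\Big).
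$$
The windows are disjoint open subintervals of $(0,1)$. So a grid $L$ with at most $M+1$ points misses at least $M/\ln M$ of them. If a window is missed, the corresponding interval contributes to $J_L(G)$ at least
$$
\frac{d_k}2\cdot\frac{s_k}2\Big(\frac\lambda2-1\Big)s_k\ge\frac{\lambda b}{16N_0^2}\ge\frac{\lambda b}{64M^2}.
$$
Hence $J^*_M(G)\ge2b$, and Theorem 1 gives $R_T\ge Tb$. Finally,
$$
\ln\frac1b=\frac Mn\big(\ln M+\ln\ln M+O(1)\big)\le\frac Mn\ln(M\ln^2M)
$$
for large $M$. $\Box$

The upper bound rests on two lemmas, which are proved in the Appendix. The first says that reducing the learning rate leaves a margin proportional to the disagreement of the experts. We drop the index $t$ and put $B=e^4$.

**Lemma 2.** *The function $G$ defined by (11) is a distribution function. With $W=\sum_iw_i\|F_i-G\|^2$, we have*
$$
\mathrm{CRPS}(G,y)+\frac\gamma2W\le g(y)\qquad\text{for all }y .
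$$
*Moreover, for each $u$ there are numbers $\xi_i\in[0,B]$ with $\sum_iw_i\xi_i=1$ and $G(u)=\sum_iw_i\xi_iF_i(u)$.*

The second lemma provides a grid whose cost fits into this margin. Call a set $S\subset[0,1]$ *admissible* if it contains $0$ and $1$ and has at most $m+1$ points.

**Lemma 3.** *Fix $m\ge2$ and $\delta\in(0,1]$. Let $M$ be large enough in terms of $m$ and $\delta$, and let $\varepsilon$ be as in Theorem 4. Let $C$ be an admissible set and $S$ a random admissible set, defined on a finite probability space. Then there is a grid $L$ with $|L|\le M+1$ and the following property.*

*Suppose that random variables $X,\xi$ satisfy $X\in S$, $0\le\xi\le B$ and $\mathbb E\xi=1$. Let $x=\mathbb E[\xi X]$, and let $c$ be a point of $C$ nearest to $x$. Then*
$$
\varphi_L(x)\le\delta\,\mathbb E(X-c)^2+\varepsilon .
$$

*Proof of the upper bound in Theorem 4.* Fix a step. Let $S_i$ consist of $0$ and the values of $F_i$. This set is admissible. Choose $i_0$ with $\|F_{i_0}-G\|^2\le W$. Apply Lemma 3 with $\delta=\gamma/8$, $C=S_{i_0}$ and $S=S_I$, where $I$ is drawn from $w$.

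By Lemma 2, for every $u$ we may take $X=F_I(u)$ and $x=G(u)$. Since $|c-G(u)|\le|F_{i_0}(u)-G(u)|$,
$$
\varphi_L(G(u))\le2\delta\,\mathbb E(F_I(u)-G(u))^2+2\delta\,(F_{i_0}(u)-G(u))^2+\varepsilon .
$$
Integrating, we obtain $J^*_M(G)\le4\delta W+\varepsilon=\frac\gamma2W+\varepsilon$. By Lemmas 1 and 2, $h_t\le g_t(y_t)+\varepsilon$. Now apply (1). $\Box$

**Corollary 1.** *Fix $m\ge2$ and $\kappa>0$. Let $T\to\infty$ with $\ln T\le N\le T$ and*
$$
M=(\kappa+o(1))(m-1)\frac{\ln T}{\ln\ln T}.
$$
*If $\kappa<1$, then $R_T=T^{1-\kappa+o(1)}$. If $\kappa>1$, then $R_T\le(\frac12+o(1))\ln N$.*

*Consequently, for every fixed $c>\frac12$, the least $M$ with $R_T\le c\ln N$ is $(m-1+o(1))\ln T/\ln\ln T$.*

*Proof.* Eventually $N\ge2M$. Both linear terms in Theorem 4 equal $T^{1-\kappa+o(1)}$, while $\ln N=T^{o(1)}$ and $\gamma$ is arbitrary. The last assertion follows because $R_T$ is non-increasing in $M$. $\Box$

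## 6 Conclusion

We have determined how far the forecast of the aggregating algorithm can be compressed by a deterministic learner facing weighted ensembles. For sublinear regret, exactly $N-1$ of its $Nm$ members can be saved. Allowing Gaussian or other log-concave components does not permit a larger saving.

On a finite horizon, with fixed $m\ge2$ and $\ln T\le N\le T$, the required size is asymptotically $(m-1)\ln T/\ln\ln T$. It is achieved by AA followed by optimal compression.

Three questions remain open:

- At the critical size $M=N(m-1)+1$ we prove regret $O(\sqrt T)$, but we do not determine its exact order.
- When the experts and the learner both use Gaussian mixtures and $m\ge2$, Theorem 2 and WA only place the threshold between $N(m-1)+1$ and $Nm$.
- Our finite-horizon upper bound covers ensembles only, and not smooth mixtures.

## Appendix A. Auxiliary results

### A.1 Proof of Lemma 2

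The right side of (11) is continuous and non-decreasing in each $F_i(u)$. It equals $x$ when all $F_i(u)$ equal $x$. Hence $G$ is a distribution function.

Fix $u$, and write $X_i=F_i(u)$ and $x=G(u)$. For $\omega\in\{0,1\}$ put
$$
a_i(\omega)=\eta\big((x-\omega)^2-(X_i-\omega)^2\big)=\eta\big(2(X_i-x)(\omega-x)-(X_i-x)^2\big).
$$
Formula (11) says precisely that $\sum_iw_ie^{a_i(\omega)}$ is the same for both values of $\omega$. Denote this value by $e^{-\eta D(u)}$.

As in defensive forecasting (Vovk, 2007), we average over a Bernoulli variable $\omega$ with mean $x$ and use Hoeffding's inequality $\mathbb Ee^{s(\omega-x)}\le e^{s^2/8}$. Since $\eta-\eta^2/2=\eta\gamma\le\frac12$,
$$
e^{-\eta D(u)}\le\sum_iw_ie^{-\eta\gamma(X_i-x)^2}\le1-\frac{\eta\gamma}2\sum_iw_i(X_i-x)^2 .
$$
Thus $D(u)\ge\frac\gamma2\sum_iw_i(X_i-x)^2$. By the definition of $D$,
$$
(G(u)-H(u-y))^2+D(u)=-\frac1\eta\ln\sum_iw_ie^{-\eta(F_i(u)-H(u-y))^2}.
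$$
Integrate over $u$. The map $z\mapsto-\frac1\eta\ln\sum_iw_ie^{-\eta z_i}$ is concave, so by Jensen's inequality the integral of the right side is at most $g(y)$. This proves the first claim.

We have $a_i(1)-a_i(0)=2\eta(X_i-x)$ and $|a_i(\omega)|\le2$. By the mean value theorem, there are $\zeta_i\in[-2,2]$ such that
$$
0=\sum_iw_i\big(e^{a_i(1)}-e^{a_i(0)}\big)=2\eta\sum_iw_ie^{\zeta_i}(X_i-x).
$$
Take $\xi_i=e^{\zeta_i}/\sum_jw_je^{\zeta_j}$. $\Box$

### A.2 Proof of Lemma 3

Constants in $O(\cdot)$ depend only on $m$ and $\delta$. For $c\in C$ put $\sigma_c^2=\mathbb E\operatorname{dist}(c,S)^2$. Note that $\sigma_0=\sigma_1=0$.

A *side* is a point $c\in C$ together with a direction in which $C$ has another point. Its *length* $h$ is the distance from $c$ to the next point of $C$ in that direction. There are $2(|C|-1)\le2m$ sides. We describe the construction for an upward side. Downward sides are treated symmetrically.

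**Construction.** A parameter $Q$, which tends to infinity with $M$, will be chosen below. Put
$$
\rho=\frac{\delta Q}{16B^2},\qquad\nu=\big\lceil\sqrt{B/\delta}\,\big\rceil,\qquad f=\max(\sigma_c,\sqrt\varepsilon).
$$
We may assume $\rho\ge2$. Let $y_k=2^kf$ for those $k\ge0$ with $y_k<h/2$. Call the index $k$ *crowded* if
$$
\pi_k:=\mathbb P\big(S\cap(c+y_k/2,\ c+2Qy_k)\ne\emptyset\big)>1/Q .
$$
The grid $L$ consists of $C$ and, for every side, the following points (those outside $[0,1]$ are discarded):

- (a) the points that divide $[c,c+f]$ into $\nu$ equal parts, including the endpoints;
- (b) the same for $[c+y_k,c+2y_k]$, for every crowded $k$;
- (c) the points $c+f\rho^j$ with $j\ge0$ and $f\rho^j<h$.

**Accuracy.** If $x=c$, there is nothing to prove. By symmetry, let $d=x-c>0$. Then $d\le h/2$. Put $q=\mathbb E(X-c)^2$. We have $q\ge\sigma_c^2$ because $X\in S$. Also $d^2\le Bq$ by the Cauchy–Schwarz inequality.

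If $d\le f$, then (a) gives $\varphi_L(x)\le f^2/\nu^2\le\delta q+\varepsilon$.

Otherwise $y_k<d\le2y_k$ for some $k$. If $k$ is crowded, then (b) gives $\varphi_L(x)\le d^2/\nu^2\le\delta q$.

Suppose $k$ is not crowded. Split $d=\mathbb E[\xi(X-c)]$ according to whether $X-c\le d/2$, or $d/2<X-c<Qd$, or $X-c\ge Qd$. The middle event has probability at most $\pi_k\le1/Q$. Hence
$$
d\le\frac d2+B\sqrt{\frac qQ}+\frac{Bq}{Qd}.
$$
One of the last two terms is at least $d/4$, and in either case $q\ge Qd^2/(16B^2)$. The grid contains $c$. By (c), and since $c+h\in L$, it also contains a point of $[x,c+\rho d]$. Therefore $\varphi_L(x)\le\rho d^2\le\delta q$.

**Size.** Let $Z$ be the total number of crowded indices over all sides, and let
$$
\Sigma=\sum_{\text{sides}}\ln^+(h/f),\qquad\text{where }\ln^+z=\max(\ln z,0).
$$
Then
$$
|L|\le\frac{\Sigma}{\ln\rho}+O(Z+1). \tag{12}
$$
Each side contributes at most $\frac12\ln(1/\varepsilon)$ to $\Sigma$. Recall that $(m-1)\ln(1/\varepsilon)=M(\ln M-3\ln\ln M)$.

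*Case 1: either $|C|\le m$, or some side has $\sigma_c>h/M^3$.* We claim that
$$
\Sigma\le(m-1)\ln(1/\varepsilon)+6\ln M. \tag{13}
$$
This is clear if $|C|\le m$. Otherwise take a side with $\sigma_c>h/M^3$. Then $c\ne0,1$, so $c$ has two sides. Put $\tilde h=\max(h,\sqrt\varepsilon)$. Three sides have the following contributions.

- The chosen side contributes at most $3\ln M$.
- The side that faces it across the same gap contributes at most $\ln(\tilde h/\sqrt\varepsilon)$.
- The other side of $c$ has $f\ge\tilde h/M^3$, so it contributes at most $\ln(M^3/\tilde h)$.

Together they contribute at most $\frac12\ln(1/\varepsilon)+6\ln M$. Adding the remaining $2m-3$ sides gives (13).

Choose $Q=M/\ln^2M$. For a given side, any point belongs to at most $\log_2(8Q)$ of the intervals $(c+y_k/2,c+2Qy_k)$. So $\sum_k\pi_k\le(m+1)\log_2(8Q)$, and hence $Z=O(Q\ln Q)=O(M/\ln M)$. By (12) and (13),
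$$
|L|\le M\,\frac{\ln M-3\ln\ln M}{\ln M-2\ln\ln M-O(1)}+O\Big(\frac M{\ln M}\Big)
=M\Big(1-(1+o(1))\frac{\ln\ln M}{\ln M}\Big).
$$
This is at most $M$ for large $M$.

*Case 2: $|C|=m+1$, and $\sigma_c\le h/M^3$ for every side.* Choose $Q=M^4$. Let $h_c$ be the smallest length of a side of $c$. The $m+1$ intervals $(c-h_c/2,c+h_c/2)$ are disjoint. By Markov's inequality, all of them meet $S$, except on an event of probability at most $4(m+1)/M^6\le1/(2Q)$.

When all of them meet $S$, each contains exactly one point of $S$, and $S$ has no other points. In that event, a point of $S$ in $(c,c+h/2]$ must be the point of $S$ nearest to $c$. Consequently, if $2Qy_k\le h/2$, then
$$
\pi_k\le\frac1{2Q}+\mathbb P\big(\operatorname{dist}(c,S)>y_k/2\big)\le\frac1{2Q}+\frac{4\sigma_c^2}{y_k^2}\le\frac1{2Q}+4^{1-k}.
$$
So a crowded index satisfies either $4^k<8Q$ or $h/(4Q)<y_k<h/2$. Thus $Z=O(\ln M)$. Since $\Sigma\le m\ln(1/\varepsilon)$ and $\ln\rho=4\ln M-O(1)$, inequality (12) gives
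$$
|L|\le\Big(\frac m{4(m-1)}+o(1)\Big)M .
$$
This is again at most $M$ for large $M$. $\Box$
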